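# ORTHONORMAL WAVELETS THAT WHITEN FRACTIONAL NOISE AT EVERY LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The risk of a levelwise wavelet shrinkage rule depends on the noise only through its law within each level. We ask whether an orthonormal wavelet can make fractional noise exactly independent within every level. It can, for every Hurst index in the long memory range. The wavelet is explicit in terms of the Hurwitz zeta function, and is unique up to phase under a weak localization condition. It belongs to a one-parameter family which gives the Haar filter in the case of Brownian motion. For real wavelets with a continuous filter and enough vanishing moments there is instead a sharp lower bound on the within-level dependence, attained by Meyer wavelets. Exact whitening is also obtained for homogeneous inverse problems and for a class of sampled processes.

*Key words and phrases:* Decorrelation, fractional Brownian motion, Hurwitz zeta function, linear inverse problems, long range dependence, multiresolution analysis, wavelet shrinkage.

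## 1. Introduction

Consider a signal observed in fractional Gaussian noise and expanded in an orthonormal wavelet basis:

$$y_{jk}=\theta_{jk}+\epsilon w_{jk},\qquad w_{jk}=\int\psi_{jk}\,dB_H,\qquad 1/2<H<1. \tag{1}$$

Following Wang (1996) and Johnstone and Silverman (1997), Johnstone (1999) (J99 below) proved adaptive minimaxity of SURE thresholding in this model. His estimator treats each level separately, so its risk involves only the laws of the individual sequences $k\to w_{jk}$. Much of his proof goes to showing that, for the Meyer wavelet, these sequences are near enough to independence. They are rapidly mixing, and their spectral density lies between positive constants $f_{\min}$ and $f_{\max}$.

Dependence between levels thus costs nothing, and one may try to move all of the dependence there. *Can the wavelet be chosen so that the errors within every level are exactly independent?*

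We show that it can, and determine the solution. In such a basis every rule of the form $\hat\theta_j=\delta_j(y_j)$ has, for each $\theta$ and $\epsilon$, exactly the mean squared error that it has under independent errors with the same variances. Risk bounds proved for white noise then need no mixing argument, even when the scale is estimated level by level.

Earlier work on orthonormal wavelets concerns approximate decorrelation. Flandrin (1992) and Tewfik and Kim (1992) related the decay of correlations to vanishing moments, and Moulines, Roueff and Taqqu (2007) studied the spectral density of the coefficients. Craigmile and Percival (2005) showed that long Daubechies filters remove the correlation between levels in the limit, though not that within levels. Wavelet packets decorrelate asymptotically (Atto, Pastor and Isar (2007)). Exact independence is available if orthonormality is given up (Meyer, Sellan and Taqqu (1999), Didier, Jaffard and Pipiras (2013)), but squared error is then no longer a sum over coefficients. The only exact orthonormal example known to us for coloured power-law noise is the classical one, which appears in Flandrin (1992): the Haar coefficients of a Brownian path are independent within each level.

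### 1.1. Definitions and notation

Write $\hat g(\xi)=\int g(t)e^{-2\pi i\xi t}dt$. For real $s$, let $Z$ be centered Gaussian noise with

$$E\,Z(g_1)\overline{Z(g_2)}=\int\hat g_1(\xi)\overline{\hat g_2(\xi)}\,|\xi|^{-s}d\xi,$$

defined for those functions whose variance is finite. Up to a constant factor, model (1) has $s=2H-1\in(0,1)$, which is $1-\alpha$ in J99. The path $B_H$ itself has $s=2H+1$. The wavelet-vaguelette decomposition (Donoho (1995)) of integration of order $\gamma$ has $s=-2\gamma$.

A *wavelet* is any $\psi$ for which the functions $\psi_{jk}(t)=2^{j/2}\psi(2^jt-k)$ form an orthonormal basis of $L_2(\mathbb R)$. Put $p=|\hat\psi|^2$ and $w_{jk}=Z(\psi_{jk})$. The sequence $k\to w_{jk}$ is stationary with spectral density $2^{-js}f$, where

$$f(\xi)=\sum_{k\in\mathbb Z}p(\xi+k)|\xi+k|^{-s}. \tag{2}$$

Let $\rho_k$ be its autocorrelations, and let $f_{\min},f_{\max}$ be the essential bounds of $f$. We call $\psi$ *whitening* if $f$ is a.e. equal to a finite constant.

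If $\psi$ comes from a multiresolution analysis (MRA), its *gain* $m$ is the squared modulus of the 1-periodic low-pass filter. Throughout,

$$\lambda=2^s,\qquad \xi^*=\xi+\tfrac12,\qquad d(\xi)=\operatorname{dist}(\xi,\mathbb Z).$$

Identities between measurable functions hold a.e., and $C$ denotes a constant that may change from line to line.

### 1.2. Main results

For $s>0$ define

$$K(\xi)=\sum_{k\in\mathbb Z}\big\{|\xi+k|^{-s}-|\tfrac14+k|^{-s}\big\},\qquad m_s(\xi)=\frac{K(\xi)}{K(\xi)-K(\xi^*)}. \tag{3}$$

The series converges absolutely off $\mathbb Z$. On $(0,1)$ it differs by a constant from the Hurwitz sum $\zeta(s,\xi)+\zeta(s,1-\xi)$, with a limiting interpretation at $s=1$.

**Theorem 1.** *For every $s>0$, $m_s$ is the gain of a real MRA wavelet $\psi_s$ with the following properties.*

(a) *For each $j$, the variables $w_{jk}$, $k\in\mathbb Z$, are i.i.d. $N(0,c_s2^{-js})$, where*

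$$c_s=(2^s-2)\zeta(s),\qquad c_1=2\log2 .$$

(b) $|\hat\psi_s(\xi)|^2\sim(1-2^{-s})c_s|\xi|^s$ *as* $\xi\to0$.

(c) *$|\hat\psi_s|^2$ is continuous and of bounded variation. If $0<\delta\le s$ and $\delta<1$, then $\int_{|t|>T}\psi_s^2=O(T^{-1-\delta})$. In particular, $\psi_s$ is integrable.*

**Theorem 2.** *Let $s>0$ and let $\psi$ be any whitening wavelet, not assumed to be real or to come from an MRA. If $s<1$, suppose that $|\hat\psi|^2$ has bounded variation. Then $|\hat\psi|=|\hat\psi_s|$ a.e.*

The phase cannot be determined, since (2) does not involve it. The variation condition holds whenever $\int t^2|\psi|^2<\infty$. For $s=2$ we have $K=\pi^2(\sin^{-2}\pi\xi-2)$ and $m_2=\cos^2\pi\xi$. Thus within-level independence for Brownian motion characterizes the Haar wavelet, up to phase, among all orthonormal wavelets.

By (b), $\hat\psi_s$ vanishes at the origin to the order $s/2$, which is $H-1/2$ in model (1). Fractional orders also occur for the spline wavelets of Unser and Blu (2000). The low order means that $\psi_s$ does not represent very smooth signals sparsely. The next result shows that a higher order has a price.

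**Theorem 3.** *Let $s\neq0$.*

(a) *Let $\psi$ be a real MRA wavelet with continuous gain and $\int_0^1f<\infty$. If $s>0$, suppose that $\hat\psi(\xi)=o(|\xi|^{s/2})$ as $\xi\to0$. Then*

$$f_{\max}\ge2^{|s|}f_{\min},\qquad \sum_{k\ne0}|\rho_k|\ge\frac{2^{|s|}-1}{2^{|s|}+1}. \tag{4}$$

(b) *Equality holds in the first bound for suitable Meyer wavelets.*

(c) *Nevertheless, for each $\delta>0$ there is a real wavelet with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\sum_{k\neq0}\rho_k^2<\delta$.*

In model (1), part (a) covers all Daubechies, Coiflet, orthonormal spline and Meyer wavelets. By (b), the Meyer family used in J99 is optimal in this class for the ratio $f_{\max}/f_{\min}$ that appears there. By (c), smooth wavelets with all moments vanishing can still approach whiteness in mean square.

**Outline of paper.** Section 2 derives two-scale relations for $f$ and proves Theorem 3(a). Section 3 constructs $\psi_s$, and Section 4 proves uniqueness. Section 5 shows that discontinuous gains allow exact whitening with $\hat\psi=0$ near the origin, for inverse problems and for moderate long memory. The Appendix contains the remaining proofs and the version for sampled data.

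## 2. Two-Scale Relations for the Noise Spectrum

We use three standard facts, found in Chapters 2 and 7 of Hernández and Weiss (1996).

(W1) Every wavelet satisfies $\sum_kp(\xi+k)=1$ and $\sum_{j\in\mathbb Z}p(2^j\xi)=1$. Hence $\Phi(\xi)=\sum_{j\ge1}p(2^j\xi)$ satisfies $0\le\Phi\le1$, $\int\Phi=1$, $\Phi(\xi)=\Phi(2\xi)+p(2\xi)$ and $\Phi(2^{-n}\xi)\to1$.

(W2) A wavelet comes from an MRA if and only if $\sum_k\Phi(\xi+k)>0$ a.e. (the criterion of Gripenberg and X. Wang). In that case the sum equals one, $\Phi=|\hat\phi|^2$ for the scaling function $\phi$, and

$$\Phi(2\xi)=m(\xi)\Phi(\xi),\qquad m(\xi)+m(\xi^*)=1.$$

The gain of a real wavelet is even.

(W3) Suppose that $\phi$ has orthonormal integer translates, that $\hat\phi(2\xi)=h(\xi)\hat\phi(\xi)$ with $h$ periodic, and that $|\hat\phi(\xi)|\to1$ as $\xi\to0$. Then $\hat\psi(2\xi)=e^{-2\pi i\xi}\,\overline{h(\xi^*)}\hat\phi(\xi)$ defines an MRA wavelet.

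1°. *The relations.* Put $F(\xi)=\sum_k\Phi(\xi+k)|\xi+k|^{-s}$. Separate even and odd $k$ in the series for $F(2\xi)$ and $f(2\xi)$. For every wavelet this gives

$$F(\xi)+F(\xi^*)=\lambda\{F(2\xi)+f(2\xi)\}. \tag{5}$$

For an MRA wavelet it gives, more precisely,

$$\lambda F(2\xi)=m(\xi)F(\xi)+m(\xi^*)F(\xi^*), \tag{6}$$

$$\lambda f(2\xi)=m(\xi^*)F(\xi)+m(\xi)F(\xi^*). \tag{7}$$

All terms are nonnegative, and $0\cdot\infty=0$.

When $f$ is constant, (5) is a linear equation for $F$ in which the gain does not appear. Our plan is to solve it first, and then to read the gain off (7).

2°. *A verification lemma.* Call an even, periodic, measurable $m$ with values in $[0,1]$ *admissible* if

$$m(\xi)+m(\xi^*)=1,\qquad \inf_{|\xi|<1/4}m(\xi)>0,\qquad 1-m(\xi)=O(|\xi|^\kappa)\ \text{ for some }\kappa>0.$$

**Lemma 4.** *Let $m$ be admissible, $h=\sqrt m$ and $\hat\phi(\xi)=\prod_{j\ge1}h(2^{-j}\xi)$. Then (W3) defines a real wavelet with gain $m$. Suppose further that $P\ge0$ is periodic, and that $|\xi|^sP(\xi)$ is bounded on $[-\frac12,\frac12]$ and tends to $1$ at $0$.*

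(a) *If $m$ vanishes off a periodic set $B$, and*

$$\lambda P(2\xi)\ge m(\xi)P(\xi)+m(\xi^*)P(\xi^*)\qquad\text{whenever }2\xi\in B, \tag{8}$$

*then $F\le P$ on $B$.*

(b) *If, for a constant $c$,*

$$P(\xi)+P(\xi^*)=\lambda\{P(2\xi)+c\},\qquad m(\xi)=\frac{P(\xi)-\lambda c}{P(\xi)-P(\xi^*)}, \tag{9}$$

*then $F=P$ and $f=c$.*

**Proof.** We use a weighted form of the orthonormality argument of Mallat (1989). Let $\Pi_n(\omega)=\prod_{j=1}^nm(2^{-j}\omega)$, with limit $\Pi$. Iterating (8) gives, for $\xi\in B$,

$$P(\xi)\ge\sum_{\omega\in\xi+\mathbb Z,\ |\omega|<2^{n-1}}\Pi_n(\omega)\,\lambda^{-n}P(2^{-n}\omega). \tag{10}$$

Each term tends to $\Pi(\omega)|\omega|^{-s}$. By Fatou's lemma, $\sum_{\omega\in\xi+\mathbb Z}\Pi(\omega)|\omega|^{-s}\le P(\xi)$.

Admissibility makes $\Pi$ bounded below on $(-\frac12,\frac12)$. Since $\Pi(\omega)=\Pi_n(\omega)\Pi(2^{-n}\omega)$, the terms of (10) are at most $C\Pi(\omega)|\omega|^{-s}$, which we have just shown to be summable. So if (8) is an equality with $B=\mathbb R$, dominated convergence gives $\sum_\omega\Pi(\omega)|\omega|^{-s}=P(\xi)$.

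The special case $s=0$, $P=1$ shows that $\phi$ has orthonormal translates. Thus (W3) applies and $\Phi=\Pi$. The wavelet is real because $h$ is even, and (a) follows.

Under (9), the formula for $m$ gives $m(\xi^*)P(\xi)+m(\xi)P(\xi^*)=\lambda c$. Subtracting this from the first equation of (9) gives equality in (8). Hence $F=P$, and $f=c$ by (7). ∎

3°. *Proof of Theorem 3(a).* We may assume $f_{\max}<\infty$. Continuity and (W1) give $m(0)=1$, while evenness gives $m(\frac14)=m(\frac34)=\frac12$. As $\xi\to\frac14$, all four weights in (6) and (7) therefore tend to $\frac12$. By positivity, $F(u)=(1+o(1))f(u)$ as $u\to\frac12$. Substituting this in (7),

$$\lambda f(2\xi)=m(\xi^*)F(\xi)+(1+o(1))f(\xi^*),\qquad\xi\to0. \tag{11}$$

If $s<0$, drop the first term on the right to get $\lambda f_{\max}\ge f_{\min}$.

If $s>0$, then $F(\xi)\le|\xi|^{-s}$ for $|\xi|\le\frac12$, by (W2). Also $1-\Phi(\xi)=\sum_{j\le0}p(2^j\xi)\to0$, so that $m(\xi^*)=p(2\xi)/\Phi(\xi)=o(|\xi|^s)$. The first term on the right of (11) tends to zero, and hence $\lambda f_{\min}\le f_{\max}$.

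Finally, if $S=\sum_{k\neq0}|\rho_k|<1$, then $f_{\max}/f_{\min}\le(1+S)/(1-S)$. This gives the second bound in (4). ∎

Equation (11) also shows how the obstruction can be avoided when $s>0$. The term $m(\xi^*)F(\xi)$ must supply the missing amount $(\lambda-1)c$, which requires $\hat\psi$ to vanish to exactly the order $s/2$.

## 3. Construction of the Whitening Wavelet

1°. *Properties of $K$.* The function $K$ is even and periodic, with $K(\frac14)=0$. It is real analytic off $\mathbb Z$, and $K(\xi)-|\xi|^{-s}$ is analytic near $0$. Its derivative is

$$K'(\xi)=-s\sum_{k}\operatorname{sgn}(\xi+k)\,|\xi+k|^{-s-1}.$$

Pairing $k$ with $-k-1$ shows that $K'<0$ on $(0,\frac12)$. Thus $K(\frac12)<0$ is the minimum of $K$. The series also gives $K'(\xi)+K'(\xi^*)=2\lambda K'(2\xi)$. Integrating from $\xi=\frac14$ yields the duplication formula

$$K(\xi)+K(\xi^*)=\lambda\{K(2\xi)-K(\tfrac12)\}. \tag{12}$$

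2°. *The gain is admissible.* Clearly $m_s$ is even and $m_s(\xi)+m_s(\xi^*)=1$. For $0<\xi<\frac14$ we have $K(\xi)>0>K(\xi^*)$, and the sum of the two is nonnegative by (12). Hence $\frac12\le m_s<1$ there. The singularity at $\frac14$ is removable, since $K'(\frac14)\neq0$. Finally,

$$1-m_s(\xi)\sim-K(\tfrac12)\,|\xi|^s,\qquad\xi\to0. \tag{13}$$

Let $\psi_s$ be the wavelet supplied by Lemma 4.

3°. *Whitening.* Set

$$c=-K(\tfrac12)/(\lambda-1)>0,\qquad P=K+\lambda c.$$

Then $P\ge K(\frac12)+\lambda c=c$, and $P(\xi)-|\xi|^{-s}$ is bounded on $[-\frac12,\frac12]$. The two equations in (9) are just (12) and (3). Lemma 4(b) gives $f=c$, so the Gaussian variables in each level are independent.

4°. *The constant.* For $s>1$ the two series in (3) can be summed separately:

$$K(\tfrac12)=(2\cdot2^s-4^s)(1-2^{-s})\zeta(s)=-(\lambda-1)(\lambda-2)\zeta(s).$$

Both sides are analytic in $\operatorname{Re}s>0$, so $c=c_s$ for all $s>0$. This proves Theorem 1(a). Part (b) follows from (13) and $p(2\xi)=(1-m_s(\xi))\Phi(\xi)$. Part (c) is proved in the Appendix.

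## 4. Proof of Uniqueness

Let $\psi$ be as in Theorem 2, with $f=c$ for some constant $c$. The main task is to show that $W=F-K$ is constant. The use of multiplication formulas to characterize Hurwitz functions is classical; see Milnor (1983). Here only the formula for the factor two is available, and it suffices only when $s\ge1$.

By (2) and (W1),

$$p(\xi)\le c|\xi|^s,\qquad 1-\Phi(\xi)=\sum_{j\le0}p(2^j\xi)\le C|\xi|^s. \tag{14}$$

On $[-\frac12,\frac12]$, the term $k=0$ of $F$ therefore differs boundedly from $|\xi|^{-s}$. The other terms have total integral at most $\lambda\int\Phi=\lambda$. So $W$ is integrable over a period.

1°. *The case $s\ge1$.* By (5) and (12), $W(\xi)+W(\xi^*)-\lambda W(2\xi)$ is constant. The Fourier coefficients of $W$ thus satisfy $\hat W(2k)=2^{s-1}\hat W(k)$ for $k\neq0$. By the Riemann-Lebesgue lemma they vanish.

2°. *The case $0<s<1$.* The distributional Fourier transform of $|\xi|^{-s}$ is $b_s|t|^{s-1}$, with $b_s>0$. For $t\ne0$ this is also the value of the improper Fourier integral. Termwise integration of (3) gives

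$$\hat K(k)=b_s|k|^{s-1},\qquad k\neq0. \tag{15}$$

Let $R$ be the Fourier transform of the integrable function $p(\xi)|\xi|^{-s}$. Whitening means that $R$ vanishes at the nonzero integers. The transform of $p(2^{-j}\xi)|\xi|^{-s}$ is $2^{j(1-s)}R(2^jt)$. By (W1), in the sense of distributions,

$$\sum_{j\in\mathbb Z}2^{j(1-s)}R(2^jt)=b_s|t|^{s-1}. \tag{16}$$

We claim that the series converges uniformly on compact subsets of $t\neq0$. For the terms $j<0$ this follows from $|R|\le c$.

For $j\ge0$, split the integral defining $R(2^jt)$ at $|\xi|=2^{-j}$. By (14), the inner part is at most $2c\,2^{-j}$ in modulus. Again by (14), the outer part of $p(\xi)|\xi|^{-s}$ has total variation at most

$$C(1+j)+V_j,\qquad V_j=\int_{|\xi|>2^{-j}}|\xi|^{-s}\,|dp(\xi)|.$$

Integration by parts now gives, locally uniformly in $t\neq0$,

$$2^{j(1-s)}|R(2^jt)|\le C2^{-js}(1+j+V_j).$$

By Fubini's theorem, $\sum_{j\ge0}2^{-js}V_j\le C\int|dp|<\infty$. This proves the claim, and so (16) holds pointwise for $t\neq0$.

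Take $t=k$, a nonzero integer. The terms with $j\ge0$ vanish. Those with $j<0$ sum to the transform of $\Phi(\xi)|\xi|^{-s}$ at $k$, which is $\hat F(k)$. Comparison with (15) shows that $W$ is constant.

3°. *Recovery of the wavelet.* In both cases $F=K+a$ for a constant $a$. Since $K$ is strictly monotone on each half period, $F$ vanishes only on a null set. Therefore $\sum_k\Phi(\xi+k)>0$ a.e., and $\psi$ comes from an MRA by (W2). Equation (7) becomes

$$\lambda c-a=m(\xi^*)K(\xi)+m(\xi)K(\xi^*).$$

The right side tends to zero as $\xi\to\frac14$, so $a=\lambda c$. Solving for $m$ gives $m=m_s$. Since $\Phi(2^{-n}\xi)\to1$, it follows that $\Phi(\xi)=\prod_{j\ge1}m_s(2^{-j}\xi)$. Hence $p(\xi)=\Phi(\xi/2)-\Phi(\xi)=|\hat\psi_s(\xi)|^2$. ∎

## 5. Inverse Problems and Vanishing Moments

For inverse problems $s<0$, and Theorem 3(a) rules out real whitening wavelets with continuous gain. The answer changes if the gain may have jumps, as that of the Shannon wavelet does.

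**Theorem 5.** (a) *If $s<\log_2(3/2)=0.584\ldots$, there is a real whitening MRA wavelet with $f=1$ and with $\hat\psi=0$ in a neighbourhood of the origin.*

(b) *If $s2^s\log2>1$, that is, $s>0.818\ldots$, no whitening wavelet satisfies $\hat\psi(\xi)=o(|\xi|^{s/2})$ at the origin.*

Part (a) covers integration of every order $\gamma>0$, and model (1) with $H\le0.79$. If $\hat\psi=0$ on $(-\eta,\eta)$, Bessel's inequality gives

$$\sum_k|\langle g,\psi_{jk}\rangle|^2\le\int_{|\xi|\ge\eta2^j}|\hat g|^2.$$

These bases therefore carry balls of $B^\sigma_{2,q}(\mathbb R)$ into the corresponding Besov bodies for every $\sigma>0$. Part (a) also shows that the variation condition in Theorem 2 cannot simply be dropped. Part (b) covers $H\ge0.91$. We do not know what happens between the two bounds on $s$.

**Proof of (a).** For $s=0$ take a Meyer wavelet. Otherwise we construct a solution of (9) with $c=1$.

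1°. *A fixed point.* Let $a=\sum_{j=1}^N\lambda^{-j}$. If $s<0$ take $N=1$, so that $a>1$. If $s>0$ take $N$ so large that

$$a>1,\qquad a+1/a>\lambda+1. \tag{17}$$

This is possible because $a\to1/(\lambda-1)$ and $\lambda<3/2$.

For a bounded function $u$ on $J=[\frac14,\frac12)$, define $e$ on $(0,\frac14]$ by $e(2^{-j}x)=u(x)$ for $x\in J$ and $1\le j\le N$, and by $e=0$ elsewhere. The equation

$$a\,u(x)=x^{-s}-\lambda+e(\tfrac12-x),\qquad x\in J, \tag{18}$$

defines a contraction in the supremum norm. The term $x^{-s}-\lambda$ has the sign of $s$ and modulus at most $\lambda|\lambda-1|$. Iteration from zero therefore gives a solution with

$$su\ge0,\qquad |u|\le U=\lambda|\lambda-1|/(a-1).$$

It is a uniform limit of piecewise continuous functions, and so is continuous a.e.

Let $P$ be even and periodic, with

$$P(\xi)=\xi^{-s}-\sum_{j\ge1}\lambda^{-j}e(2^{-j}\xi),\qquad0<\xi<\tfrac12.$$

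Then $P=|\xi|^{-s}$ near $0$, and $P(x)=x^{-s}-au(x)$ on $J$. The definition and (18) give, for $0<\xi<\frac14$,

$$P(\xi)=\lambda P(2\xi)+e(\xi),\qquad P(\xi^*)=\lambda-e(\xi). \tag{19}$$

Adding these, and using symmetry, gives the first equation of (9).

2°. *Signs.* We claim that $P\ge0$, and that on $(0,\frac14)$ the function $P-\lambda$ has the sign of $s$ and is bounded away from zero.

If $s<0$, then $e\le0$ and so $P\ge0$. On $(0,\frac14)$ we have $P(\xi)=\xi^{-s}\le\lambda^2<\lambda$.

If $s>0$, (17) gives $a>\lambda$. Hence $U\le\lambda$, and $P\ge0$ on $J$. For $x\in J$ put $y=x^{-s}\ge\lambda$. By (18) and (19),

$$P(x/2)=\lambda y-(\lambda-1/a)\,au(x)\ge\lambda y-(\lambda-1/a)(y-\lambda+U)\ge\lambda^2-(\lambda-1/a)U.$$

The last constant exceeds $\lambda$, by (17). This proves the claim on $[\frac18,\frac14)$, and $P(\xi)\ge\lambda P(2\xi)$ extends it to $(0,\frac14)$.

3°. *The gain.* On $(0,\frac14)$ the second equation of (9) reads

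$$m(\xi)=\frac{P(\xi)-\lambda}{P(\xi)-\lambda+e(\xi)}.$$

By 2°, this lies in $(0,1]$ and is bounded away from zero. It equals $1$ for $\xi<2^{-N-2}$. So $m$ is admissible, $\hat\psi$ vanishes near $0$, and Lemma 4(b) applies. ∎

**Proof of (b).** Suppose that $f=c$ and $p(\xi)=o(|\xi|^s)$. For $|\xi|\le\frac12$, (W1) gives $c\le p(\xi)|\xi|^{-s}+(1-|\xi|)^{-s}$. Letting $\xi\to0$ shows that $c\le1$.

The second identity in (W1) gives $\int p(\xi)|\xi|^{-1}d\xi=2\log2$. If $s\ge1$, Jensen's inequality for the density $p$ yields $c\ge(2\log2)^s>1$, a contradiction. If $s<1$, then $|\xi+k|^{s-1}\le|\xi|^{s-1}$ for $|\xi|\le\frac12$, and so

$$2\log2\le\int_{-1/2}^{1/2}f(\xi)|\xi|^{s-1}d\xi\le2^{1-s}/s.$$

This contradicts $s2^s\log2>1$. ∎

## Appendix

### Proof of Theorem 1(c)

Let $\beta=\delta/2$ and $h=\sqrt{m_s}$. The function $h$ is continuous, and is smooth off $\frac12\mathbb Z$. Recall that $K(\xi)-|\xi|^{-s}$ is analytic near $0$ and that $K(\frac12)<0$. It follows that, near $0$, both $h(\xi)$ and $|\xi|^{-s/2}h(\xi^*)$ are bounded, with derivatives $O(1+|\xi|^{s-1})$. Therefore

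$$|h'(\xi)|\le C\,d(2\xi)^{\beta-1}. \tag{20}$$

Let $v_n(\xi)$ be the vector with entries

$$h\Big(\frac{\xi+k+1}2\Big)\prod_{j=2}^nh\Big(\frac{\xi+k}{2^j}\Big),\qquad-2^{n-1}\le k<2^{n-1}.$$

The $j$th factor depends only on $k$ modulo $2^j$. Above each residue modulo $2^{j-1}$, the squares of its two values sum to one. Summing successively over $j=n,\ldots,1$ shows that $v_n(\xi)$ is a unit vector.

Since $d(2^{1-j}(\xi+k))\ge2^{1-j}d(\xi)$, the derivative of the $j$th factor is at most $C2^{-j\beta}d(\xi)^{\beta-1}$ by (20). The same summation over the other factors bounds the norm of the corresponding term of $v_n'$ by $\sqrt2$ times this quantity. Hence $\|v_n'(\xi)\|\le Cd(\xi)^{\beta-1}$, uniformly in $n$.

The entries of $v_n$ converge to those of the unit vector $v(\xi)=(|\hat\psi_s(\xi+k)|)_{k\in\mathbb Z}$. By Fatou's lemma, for $0<\eta<\frac12$,

$$\|v(\xi+\eta)-v(\xi)\|\le C\int_\xi^{\xi+\eta}d(u)^{\beta-1}du\le C\eta\,\max\{\eta,d(\xi)\}^{\beta-1}. \tag{21}$$

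By Cauchy-Schwarz, $\sum_k|p(\xi+\eta+k)-p(\xi+k)|$ is at most twice the left side. So $p$ is continuous. Summing over a partition of $[0,1]$ bounds its total variation on $\mathbb R$ by $C\int_0^1d(u)^{\beta-1}du<\infty$.

The Fourier transform of $\psi_s(\cdot+\frac12)$ is $|\hat\psi_s|$. Square (21), integrate over a period, and use Plancherel's theorem and $\beta<\frac12$ to get

$$\int|e^{2\pi i\eta t}-1|^2\,\psi_s(t+\tfrac12)^2\,dt\le C\eta^{1+\delta}.$$

For $|t|\ge T$, the average of $|e^{2\pi i\eta t}-1|^2$ over $0<\eta<1/T$ exceeds one. This gives the tail bound. Integrability follows by Cauchy-Schwarz on dyadic shells. ∎

### Proof of Theorem 3(b)

A Meyer wavelet is specified by a smooth odd function $\nu$ with values in $[-1,1]$ and with $\nu=1$ on $[\frac13,\infty)$. Its $p$ is even, is supported in $\frac13\le|\xi|\le\frac43$, and satisfies

$$p(1-u)=p\big(\tfrac{1+u}2\big)=\tfrac12\{1+\nu(u)\},\qquad|u|\le\tfrac13.$$

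For $0<u\le\frac13$ put

$$A=\tfrac12\{(1-u)^{-s}+(1+u)^{-s}\}-1,\qquad D=\tfrac12\{(1-u)^{-s}-(1+u)^{-s}\}.$$

Then

$$f(u)=1+A+\nu D,\qquad f\big(\tfrac{1-u}2\big)=\lambda(1+A-\nu D).$$

These two formulas cover $(0,\frac12)$. Since $1$ lies strictly between $(1-u)^{-s}$ and $(1+u)^{-s}$, we have $|A/D|<1$. Also $A/D=O(u)$ as $u\to0$. We may therefore choose $\nu\ge|A/D|$ on $(0,\frac13]$.

With this choice $f(u)$ lies between $1$ and $(1-u)^{-s}$, and $f(\frac{1-u}2)$ lies between $\lambda$ and $\lambda(1+u)^{-s}$. So $f$ takes its values between $1$ and $\lambda$, and approaches both as $u\to0$. ∎

**Remark.** For $0<s\le1$, convexity of $x^{-s}$ and concavity of $x^{1-s}$ give $0\le A\le uD$. Any Meyer wavelet with $\nu(u)\ge u$ on $[0,\frac13]$ is thus optimal for all $H$ simultaneously.

### Proof of Theorem 3(c)

Let $m$ be the whitening gain from Theorem 1 if $s>0$, and that from Theorem 5(a) if $s<0$. We construct smooth band-limited wavelets whose spectral densities $f_n$ converge boundedly a.e. to the constant $f$. Parseval's identity then gives $\sum_{k\ne0}\rho_k^2\to0$.

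1°. *Smooth gains.* On $(\frac14,\frac12]$ write $m=\sin^2\vartheta$, where $0\le\vartheta\le\vartheta_0$ for some $\vartheta_0\in[\pi/4,\pi/2)$. The function $\vartheta$ is Riemann integrable. For $\eta=2^{-n}$ with $n\ge4$, set

$$I=\{\xi:d(\xi^*)<\eta\},\qquad X=\{\xi:2^i\xi\notin I\text{ for all }i\ge0\}.$$

The set $X$ is closed and misses $[\frac14,\frac14+\frac\eta2)$. It is null, since almost every binary expansion contains every finite word.

Approximate $\vartheta$ from below by a smooth function, multiply by a cutoff, and modify the result near $\frac14$. This gives a smooth $\vartheta_n:[\frac14,\frac12]\to[0,\vartheta_0]$ such that

(i) $\vartheta_n=\pi/4$ near $\frac14$, and $\vartheta_n\le\vartheta$ on $[\frac14+\frac\eta4,\frac12]$;

(ii) $\vartheta_n=0$ on $I$ and on a neighbourhood of $X$;

(iii) $\int|\vartheta_n-\vartheta|\le C\eta$.

Extend $\vartheta_n$ by $\vartheta_n(\frac12-\xi)=\frac\pi2-\vartheta_n(\xi)$, evenness and periodicity. Then $m_n=\sin^2\vartheta_n$ is admissible, has a smooth square root, and equals $1$ near $0$. The wavelet from Lemma 4 thus has $\hat\psi_n$ smooth and zero near the origin.

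By (iii), $m_n\to m$ a.e. By (i), $m_n\ge m$ on $[-\frac18,\frac18]$, which controls the tails of the infinite products uniformly in $n$. Hence $\Phi_n\to\Phi$ and $p_n\to p$ a.e.

2°. *Compact support.* By (ii), the support of $m_n$ in $[\frac14,\frac12]$ is covered by the open sets $\{x:2^ix\in I\}$. By compactness, those with $i<L$ suffice for some $L$. Let $|\omega|=2^lx$, with $x\in[\frac14,\frac12]$ and $l\ge L$. The product $\Phi_n(\omega)$ contains the factors $m_n(2^ix)$ for $0\le i<L$, and one of them is zero. So $\Phi_n$ and $\hat\psi_n$ have compact support.

3°. *Convergence for $s>0$.* For a.e. $\xi$, the probability vectors $(p_n(\xi+k))_k$ converge coordinatewise to the probability vector $(p(\xi+k))_k$. By Scheffé's lemma they converge in $\ell_1$. The weights $|\xi+k|^{-s}$ are bounded in $k$, so $f_n\to f$ a.e. For $|\xi|\le\frac12$ we have $p_n(\xi)\le1-m_n(\xi/2)\le C|\xi|^s$, uniformly in $n$. Therefore $f_n\le C+\lambda$.

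4°. *Convergence for $s<0$.* Both $m$ and $m_n$ vanish off $B=\{d(\xi)\le\frac38\}$. If $2\xi\in B$, then $\xi$ is at distance at least $\frac1{16}$ from $\pm\frac14+\mathbb Z$. By (i), $m_n$ then gives at least as much weight as $m$ does to whichever of $\xi,\xi^*$ is nearer to $\mathbb Z$. By Section 5, that point has the smaller value of $P$. Thus (8) holds for $m_n$, and $F_n\le P=F$ on $B$.

Fatou's lemma gives $\liminf F_n\ge F$. Since $P$ is bounded, $F_n\to F$ boundedly on $B$. The right side of (6) involves only values on $B$, so the same convergence holds on the whole line. Equation (7) now gives $f_n\to f$ boundedly. ∎

### The sampling model

The construction has an exact counterpart for a doubly infinite sequence of sampled errors. We do not treat boundary effects. By a *filter bank with gain $m$* we mean the orthogonal transformation of $\ell_2(\mathbb Z)$ that applies the transfer functions $\sqrt{2m(\xi)}$ and $e^{-2\pi i\xi}\sqrt{2m(\xi^*)}$ and keeps every second output. The pyramid algorithm feeds the first output to the next stage and retains the second as wavelet coefficients.

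**Proposition 6.** *Let a centered stationary Gaussian sequence have covariances $r_k=\int_{(0,1)}x^k\mu(dx)$ for $k\ge1$, where $\mu$ is a nonzero positive measure. Let $S_j$ be the spectral density with Fourier coefficients $r_{2^jk}$. Use at stage $j=0,1,\ldots$ the gain*

$$m^{(j)}(\xi)=\frac{S_j(\xi)-S_j(\frac14)}{S_j(\xi)-S_j(\xi^*)}.$$

*Then the wavelet coefficients from stage $j$ are i.i.d., with variance*

$$\sigma_j^2=2^jS_j(\tfrac14)-\sum_{i<j}2^iS_i(\tfrac14).$$

*If also $r_k\sim Ak^{-\alpha}$ with $A>0$ and $0<\alpha<1$, then $m^{(j)}(\xi)\to m_{1-\alpha}(\xi)$ whenever $4\xi\notin\mathbb Z$.*

The mixture hypothesis holds for positively correlated AR(1) errors. It holds for fractional Gaussian noise, where $r_k\propto\int_{-1}^1(1-|u|)(k+u)^{-\alpha}du$, because $t^{-\alpha}$ is a Laplace transform. It also holds for fractionally differenced noise of order $d\in(0,\frac12)$, where $r_k\propto\int_0^1x^{k+d-1}(1-x)^{-2d}dx$.

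**Proof.** Let $Q(x,\xi)=(1-x^2)/(1-2x\cos2\pi\xi+x^2)$. The function $Q(x,\cdot)-1$ is $O(x)$ in $L_1$, and locally uniformly off $\mathbb Z$. Since $\int x\,d\mu=r_1<\infty$,

$$S_j(\xi)=r_0+\int\{Q(x^{2^j},\xi)-1\}\,\mu(dx).$$

This is even, and strictly decreasing on $(0,\frac12]$. So $0\le m^{(j)}\le1$, and $m^{(j)}(\xi)+m^{(j)}(\xi^*)=1$.

Put $a_j=\sum_{i<j}2^iS_i(\frac14)$. Suppose that the input to stage $j$ has spectral density $T=2^jS_j-a_j$, as it does for $j=0$. At frequency $2\xi$, the second output has spectral density

$$m^{(j)}(\xi^*)T(\xi)+m^{(j)}(\xi)T(\xi^*)=T(\tfrac14)=\sigma_j^2.$$

Because $S_j(\xi)+S_j(\xi^*)=2S_{j+1}(2\xi)$, the first output has spectral density

$$T(\xi)+T(\xi^*)-T(\tfrac14)=2^{j+1}S_{j+1}(2\xi)-a_{j+1}.$$

This completes the induction.

For the limit, note that $2^{j\alpha}r_{2^jk}\to Ak^{-\alpha}$. Since $r_k$ decreases, summation by parts bounds the tail $k\ge M$ of $\sum_k2^{j\alpha}r_{2^jk}\cos2\pi k\xi$ by $CM^{-\alpha}/|\sin\pi\xi|$, uniformly in $j$. Hence, off $\mathbb Z$,

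$$2^{j\alpha}\{S_j(\xi)-r_0\}\to2A\sum_{k\ge1}k^{-\alpha}\cos2\pi k\xi.$$

By (15) with $s=1-\alpha$, the limit equals $(A/b_s)K(\xi)$ plus a constant. Neither the factor nor the constant affects the gain. ∎
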